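# Tight Bounds on the Number of Parameters of Kernel Supervised Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel supervised principal component analysis (KSPCA) describes $q$ features by $mq$ coefficients, where $m$ is the sample size. Ashtiani and Ghodsi (2015) showed, for scalar labels, that this growth does not prevent generalization. We ask how many coefficients are needed. For bounded input and label kernels, the best feature space spanned by kernel expansions with $N$ nonzero coefficients in total has worst-case excess risk of order $1/N+q/(N+q^2)$. As $q\to\infty$, every budget with $q\le N=o(q^2)$ gives the same worst-case risk $(1+o(1))/q$. We also determine the dependence on the rank of the label kernel and, for $N\ge q^2$, on the number of classes. The lower bounds rest on a packing bound for subspaces that have a sparse basis, however ill-conditioned. The same tool shows that, for small $\epsilon$, a $(1+\epsilon)$-optimal linear encoder can require $\Omega(q^2/\epsilon)$ nonzero weights. This improves the earlier lower bound by a factor of $q$ and is tight.

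**Keywords:** Kernel Supervised PCA, Number of Parameters, Lower Bound

## 1. Introduction

Kernel supervised principal component analysis (Barshan et al., 2011) extracts features that depend strongly on the labels, as measured by the Hilbert-Schmidt independence criterion (Gretton et al., 2005). Each of its $q$ features is a kernel expansion over all $m$ training points, so the model has $mq$ parameters. For scalar labels, Ashtiani and Ghodsi (2015) gave an excess risk bound of order $m^{-1/2}$ that involves neither this number nor the dimension. They concluded that many parameters are harmless when their norm is controlled, and they asked about general label kernels.

However, a generalization bound does not say whether the parameters are necessary. Their number determines the cost of storing and evaluating the features, and one would like to keep the guarantee with far fewer of them.

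In this paper we determine the worst-case excess risk under a budget of $N$ nonzero coefficients, for bounded kernels. The answer has three regimes. The risk decreases as $1/N$ up to $N=q$, stays at order $1/q$ up to $N=q^2$, and then decreases as $q/N$. Consequently, linear growth in $m$ is both necessary and sufficient for keeping the $m^{-1/2}$ guarantee uniformly over $q$ and the label kernel. Structure in the labels reduces the cost. For instance, classification with $q+O(\sqrt q)$ classes has the same rate $1/N$ as binary classification.

Earlier work on compressing kernel models mostly counts the *points* used, that is, the nonzero rows of the coefficient matrix. This includes reduced set methods (Burges, 1996), Nyström kernel PCA (Sterge et al., 2020), thinning (Carrell et al., 2025) and column subset selection (Deshpande and Vempala, 2006; Boutsidis et al., 2014). The closest result we know is due to Magdon-Ismail and Boutsidis (2015). They construct $(1+\epsilon)$-optimal linear encoders with $q$ features and $O(q/\epsilon)$ nonzero rows, and they prove that $\Omega(q/\epsilon)$ rows are necessary. This leaves the number of nonzero *entries* between $q/\epsilon$ and $q^2/\epsilon$. We show that the larger value is correct.

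The difficulty in counting entries is that the objective depends only on the span of the features. A sparse, nearly dependent basis can produce dense directions through cancellation. Our lower bounds allow such bases. They are counting arguments in the spirit of matrix rigidity (Valiant, 1977).

Section 2 fixes the notation and Section 3 defines the parameter budget. The results are stated in Section 4 and proved in Section 5. Section 6 concludes.

## 2. Hilbert-Schmidt Independence Criterion

**Notations.** The input kernel $k$ and the label kernel $l$ have feature maps $\phi$ and $\psi$ into separable reproducing kernel Hilbert spaces (RKHSs). Throughout, they are *bounded*, meaning $k(x,x)\le1$ and $l(y,y)\le1$. The *rank* of $l$ is the dimension of its RKHS.

We write $\|\cdot\|$ for Hilbert and Hilbert-Schmidt norms, $\|\cdot\|_{op}$ for the operator norm, and $a\otimes b$ for the operator $v\mapsto\langle b,v\rangle a$. The orthogonal projection onto a subspace $S$ is $P_S$. For a matrix $B$, its $j$-th row is $B_j$, its number of nonzero entries is $\mathrm{nnz}(B)$, and the projection onto its column space is $\Pi_B$. The all-ones vector is $\mathbf 1$, and the centering matrix $H$ is the projection onto $\mathbf 1^\perp$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants, and $\kappa$ is a large absolute constant that may change between occurrences.

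**Definition 1 (Cross-Covariance and HSIC)** For a distribution $\mathcal D$ of pairs $(x,y)$, let
$$C=\mathbb E\big[\phi(x)\otimes(\psi(y)-\mathbb E\psi(y))\big].$$
The Hilbert-Schmidt independence criterion is $\|C\|^2$.

Centering $\phi$ as well gives the same operator. Boundedness implies $\|C\|\le1$. We denote the singular values of $C$ by $\sigma_1\ge\sigma_2\ge\cdots$.

## 3. Kernel Supervised Principal Component Analysis with a Budget

Given the kernel matrices $K$ and $L$ of a sample, KSPCA maximizes $\mathbf{tr}(B^TKHLHKB)$ over $B\in\mathbb R^{m\times q}$ subject to $B^TKB=I$. Its features are
$$u_i=\sum_jB_{ji}\,\phi(x_j),\qquad i=1,\dots,q. \tag{1}$$
If $S$ is their span, the objective is proportional to $\|P_SC\|^2$ under the empirical distribution. Accordingly, the excess risk of a subspace $S$ of dimension at most $q$ is
$$R(S,\mathcal D)=\sum_{i\le q}\sigma_i^2-\|P_SC\|^2 .$$
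For scalar labels and the linear label kernel, this is the quantity bounded by Ashtiani and Ghodsi (2015).

**Definition 2 (Parameter Budget)** A subspace has *budget* $N$ if it is spanned by features (1) with $\mathrm{nnz}(B)\le N$. The points $x_j$ are its *centres*. Let
$$\mathcal E(N,q)=\sup_{k,\,l,\,\mathcal D}\ \inf_S R(S,\mathcal D).$$
Here $k$ and $l$ are bounded, $\mathcal D$ is finitely supported, and $S$ has budget $N$ with centres in the support of $\mathcal D$. We write $\mathcal E_\rho(N,q)$ when $l$ is restricted to rank at most $\rho$. We write $\mathcal E^{\rm cls}_r(N,q)$ when there are at most $r$ classes and $l(y,y')=1\{y=y'\}$.

The definition does not require $B^TKB=I$, so our lower bounds hold even when orthonormalization is free. Our upper bounds do not count it either. Storing it takes $q^2$ further numbers, which affects only constants when $N\ge q^2$.

**Lemma 3 (Excess Risk and Approximation)** Let $\dim S\le q$.

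(a) Suppose that $\rho=q$ or $\operatorname{rank}C\le\rho\le q$. Let the columns of $J$ be the top $\rho$ right singular vectors of $C$, padded with zeros if necessary. Then $R(S,\mathcal D)\le\|CJ-M\|^2$ for every $M$ with range in $S$.

(b) If $\operatorname{rank}C\le q$, then $R(S,\mathcal D)=\|(I-P_S)C\|^2$.

(c) If $\sigma_1=\dots=\sigma_q$ and the columns of $U$ are the top $q$ left singular vectors, then $R(S,\mathcal D)\ge(\sigma_q^2-\sigma_{q+1}^2)\|(I-P_S)U\|^2$.

**Proof** For (a), $R\le\|CJ\|^2-\|P_SCJ\|^2=\|(I-P_S)CJ\|^2\le\|CJ-M\|^2$. Part (b) is the Pythagorean theorem. For (c), take the trace against $P_S$ in $CC^*\preceq\sigma_{q+1}^2I+(\sigma_q^2-\sigma_{q+1}^2)UU^*$. ■

## 4. Tight Bounds on the Number of Parameters of KSPCA

**Theorem 4 (Main Result)** For all $N,q\ge1$,
$$\mathcal E(N,q)\asymp\frac1N+\frac q{N+q^2}.$$
More precisely, for $1\le\rho\le q$ and $w=\rho/\log(2q/\rho)$,
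$$\mathcal E_\rho(N,q)\asymp\frac1N+\frac1{q+N/w}.$$
The lower bounds hold for the Gaussian input kernel on the real line with a linear label kernel. For this kernel they remain valid when the centres may be arbitrary real numbers.

Thus excess risk $\epsilon$ costs $\Theta(q/\epsilon)$ parameters in the worst case when $q\epsilon$ is below a small constant. Once $q\ge1/\epsilon$, it costs only $O(1/\epsilon)$. In the middle regime of the budget we can identify the leading constant.

**Theorem 5 (The Plateau)** Let $q\to\infty$ and $N=N(q)\ge q$. Then $q\,\mathcal E(N,q)\to1$ if and only if $N=o(q^2)$.

Excess risk $1/q$ is always attainable by $q$ features that are single kernel functions. In the worst case, therefore, no subquadratic budget improves on this choice even by a constant factor.

**Theorem 6 (Classification)** Let $r\ge2$ and $s=\min\{q,\max\{r-q,0\}\}$. For $N\ge q^2$,
$$\mathcal E^{\rm cls}_r(N,q)\asymp\frac{1+s^2/q}{N}.$$
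The upper bound holds for every $N\ge1$. The lower bound uses the linear input kernel on a unit ball.

So up to about $\sqrt q$ classes beyond $q$ cost nothing, while $2q$ classes are as hard as an arbitrary label kernel. We next return to the sample size.

**Corollary 7 (Linear Growth)**

(a) For all bounded kernels, every $q$ and every $\mathcal D$, one can choose from an iid sample of size $m$ a subspace $S$ of budget $m$ such that $R(S,\mathcal D)=O\big(\sqrt{\log(2/\delta)/m}\big)$ with probability at least $1-\delta$.

(b) For every $N$ and $q=\lceil\sqrt N\rceil$, there are bounded kernels and a distribution such that every subspace of budget $N$ has $R(S,\mathcal D)\gtrsim N^{-1/2}$.

Hence no budget $o(m)$ keeps the bound in (a) uniformly over $q$ and the label kernel. Our last result concerns the encoders of Magdon-Ismail and Boutsidis (2015), and matches their upper bound.

**Theorem 8 (Sparse Linear Encoders)** For $q\ge1$ and $0<\epsilon\le1/20$ there is a matrix $X$, with best rank-$q$ approximation $X^{(q)}$, for which the following holds. Every $B$ with $q$ columns and
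$$\min_G\|X-XBG\|^2\le(1+\epsilon)\|X-X^{(q)}\|^2$$
satisfies $\mathrm{nnz}(B)\gtrsim q^2/\epsilon$.

## 5. Proofs

The lower bounds require counting the subspaces that have a sparse basis. The entries of $\Pi_B$ are rational functions of degree $2q$ in $B$. Applying sign-pattern bounds (Warren, 1968) to these functions costs a factor of $\log q$, which would miss the threshold in Theorem 5. We use instead the fact that $\Pi_B$ is obtained by solving a *linear* system.

### 5.1 A Packing Bound for Subspaces with a Sparse Basis

We need two classical facts.

*Volume of a variety* (Lelong's inequality and the degree bound; see Chirka, 1989). Let $\mathcal V\subseteq\mathbb C^D$ be an irreducible algebraic variety of dimension $d$ and degree $\Delta$. Its $2d$-dimensional volume inside a ball of radius $t$ is at most $\Delta\,\pi^dt^{2d}/d!$. If the centre of the ball lies on $\mathcal V$, the volume is at least $\pi^dt^{2d}/d!$.

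*Bihomogeneous Bézout theorem* (see Morgan and Sommese, 1987). Consider $a+b$ polynomial equations on $\mathbb C^a\times\mathbb C^b$, each of degree at most two in the first group of variables and at most one in the second. They have at most $2^a\binom{a+b}{a}$ isolated solutions.

Volume estimates of this kind were used for neighbourhoods of varieties by Demmel (1988). General covering bounds for real varieties are given by Zhang and Kileel (2023).

**Theorem 9 (Packing Bound)** Let $q\le n$, $1\le N\le nq$ and $0<\delta\le\sqrt q$. Every $\delta$-separated subset of $\{\Pi_B:B\in\mathbb R^{n\times q},\ \mathrm{nnz}(B)\le N\}$ has size at most
$$\left(\frac{17\,nq^{3/2}}{N\delta}\right)^{2N}. \tag{2}$$
In particular, every family of such projections contains a $\delta$-net of at most this size.

**Proof** After deleting redundant columns, we may assume that $B$ has $q'\le q$ independent columns. Its support determines $q'$, and there are at most $(enq/N)^N$ supports. The empty support contributes one projection. Fix a nonempty one, of size $a\le N$, and regard $B$ as a point of $\mathbb C^a$.

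On the Zariski open set $\Omega=\{\det B^TB\ne0\}$, define $F(B)=B(B^TB)^{-1}B^T$. For real $B$ this is $\Pi_B$. The Zariski closure $\mathcal V$ of $F(\Omega)$ is irreducible, of some dimension $d\le a$ and degree $\Delta$.

A generic system of $d$ affine equations cuts $\mathcal V$ in $\Delta$ points, over each of which the fibre of $F$ is nonempty and has dimension $a-d$. A generic system of $a-d$ affine equations in $B$ then cuts each of these fibres in a finite nonempty set. Introduce $Y\in\mathbb C^{q'\times n}$ and consider the system consisting of

- the $nq'$ equations $B^TBY=B^T$,
- the $d$ affine equations, applied to $BY$, and
- the $a-d$ affine equations in $B$.

The solutions with $B\in\Omega$ are finite in number, and there are at least $\Delta$ of them. They are isolated because $\Omega$ is open. Every equation has degree at most two in $B$ and at most one in $Y$. Hence
$$\Delta\le2^a\binom{nq'+a}{a}\le2^N\binom{nq+N}{N}\le\left(\frac{4enq}N\right)^N .$$

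The real projections lie in the ball of radius $\sqrt q$. Open balls of radius $\delta/2$ around $\delta$-separated points are disjoint, so comparing volumes on $\mathcal V$ bounds the number of such points by $\Delta(1+2\sqrt q/\delta)^{2d}\le\Delta(3\sqrt q/\delta)^{2N}$. Summing over supports gives (2), since $6e\le17$. ■

### 5.2 Subspaces That Have No Nearby Sparse Basis

A fixed $q$-dimensional subspace of $\mathbb R^n$ captures about a $q/n$ fraction of a random frame. The next lemma says that optimizing over all sparse bases captures almost nothing more.

**Lemma 10 (Few Target Directions)** For each $\eta\in(0,1)$ there is $c_\eta>0$ with the following property. Let $1\le\rho\le q<n$ and $w=\rho/\log(2q/\rho)$. There is $V\in\mathbb R^{n\times\rho}$ with orthonormal columns and $V^T\mathbf 1=0$ such that
$$\|\Pi_BV\|\le\Big(\sqrt{\tfrac q{n-1}}+\eta\Big)\sqrt\rho$$
for every $B\in\mathbb R^{n\times q}$ with $\mathrm{nnz}(B)\le c_\eta nw$.

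**Proof** Put $N=\lfloor cnw\rfloor$ for a small $c$. If $N=0$ there is nothing to prove. Otherwise $N\ge cnw/2$, and $n\ge4$ because $c$ is small. Take the net of Theorem 9 with $\delta=\eta\sqrt\rho/2$. Since $q/w\le(2q/\rho)^2$, the logarithm of its size is at most
$$2cnw\Big(\log\frac{68}{c\eta}+3\log\frac{2q}\rho\Big)\le\kappa c\log\Big(\frac{68}{c\eta}\Big)\,n\rho .$$

Let $V$ be a uniformly random orthonormal frame in $\mathbf 1^\perp$. For a fixed $\Pi$ in the net, $\|\Pi V\|$ is a $1$-Lipschitz function of $V$, and $\mathbb E\|\Pi V\|^2\le\rho q/(n-1)$. A $1$-Lipschitz function on $SO(n-1)$ exceeds its mean by $t$ with probability at most $e^{-nt^2/\kappa}$ (Meckes, 2019). With $t=\delta$, the union bound is less than one if $c$ is small enough in terms of $\eta$. Passing from the net to $\Pi_B$ costs another $\delta$. ■

Taking $\eta=1/5$ gives an absolute constant $c_1>0$ such that
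$$n\ge4q+1\ \text{ and }\ \mathrm{nnz}(B)\le c_1nw\quad\Longrightarrow\quad\|(I-\Pi_B)V\|^2\ge\rho/2. \tag{3}$$

For classification we need targets of small codimension. Here errors orthogonal to the target are measured on a finer scale than the other errors.

**Lemma 11 (Few Discarded Directions)** There are absolute constants $q_0$ and $\gamma>0$ with the following property. Let $q\ge q_0$, $\sqrt q\le d\le q$ and $n=q+d+1$. There is an orthogonal matrix $[V,\ W,\ \mathbf 1/\sqrt n]$, with $V\in\mathbb R^{n\times q}$ and $W\in\mathbb R^{n\times d}$, such that $\|W_j\|^2\le2d/q$ for all $j$ and
$$\|BG-V\|^2+\frac qd\,\|W^TBG\|^2>\gamma d \tag{4}$$
for all $G\in\mathbb R^{q\times q}$ and all $B\in\mathbb R^{n\times q}$ with $\mathrm{nnz}(B)\le qd/80$.

**Proof** Let $Z$ be a standard Gaussian $n\times d$ matrix. Let $W$ be an orthonormal basis of the range of $HZ$, and let $V$ complete it in $\mathbf 1^\perp$. The standard tail bounds for Gaussian matrices and random projections (Vershynin, 2018) give
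$$\Pr\big(\|Z\|_{op}>4\sqrt q\big)\le2e^{-q/\kappa},\qquad\Pr\big(\|W_j\|^2>2d/q\big)\le2e^{-d/\kappa}.$$
For large $q_0$, with probability at least $1/2$ none of these events occurs. Call this the good event.

Put $\delta=d\sqrt{\gamma/q}$ and $\tau=\sqrt{\gamma d/q}$. Consider the projections $\Pi_B$ with $\mathrm{nnz}(B)\le qd/80$ and rank at least $q/2$, and fix a $\delta$-net of them that does not depend on $Z$. By (2), its size is at most
$$\Big(\frac{\kappa q^2}{d^2\sqrt\gamma}\Big)^{qd/40}\le(\kappa/\tau)^{qd/10}.$$

Suppose that the good event holds and that (4) fails for some $B,G$. All singular values of $V$ equal one, so by Mirsky's inequality at most $4\gamma d$ singular values of $BG$ are below $1/2$. Let $\Pi_0$ project onto the left singular vectors belonging to the remaining ones. For small $\gamma$ we then have
$$\operatorname{rank}\Pi_B\ge q/2,\qquad\operatorname{rank}(\Pi_B-\Pi_0)\le4\gamma d,\qquad\|\Pi_0W\|\le2\|W^TBG\|\le2\delta .$$
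Hence, for some $\Pi$ in the net, $\Pi W$ is within $3\delta$ of a matrix of rank at most $4\gamma d$. Since $Z=WW^TZ+\mathbf 1\mathbf 1^TZ/n$, the matrix $\Pi Z$ is within $12\delta\sqrt q=12\tau\sqrt{qd}$ of a matrix of rank at most $4\gamma d+1\le d/10$.

We bound the probability of this for a fixed $\Pi$. In orthonormal coordinates on the range of $\Pi$, the matrix $\Pi Z$ is a standard Gaussian $q'\times d$ matrix with $q/2\le q'\le q$. On the good event, its best approximation of rank $\lfloor d/10\rfloor$ has the form $AY$ with $\|A\|_{op}\le1$ and $\|Y\|\le4\sqrt{qd}$. The two factors have at most $qd/5$ entries in total. Volumetric nets for them cover all such products by $(\kappa/\tau)^{qd/5}$ balls of radius $\tau\sqrt{qd}$.

For small $\gamma$, a ball of radius $13\tau\sqrt{qd}$ has Gaussian measure at most $(\kappa\tau)^{q'd}\le(\kappa\tau)^{qd/2}$. So the probability that the good event holds and (4) fails is at most
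$$(\kappa/\tau)^{qd/10}(\kappa/\tau)^{qd/5}(\kappa\tau)^{qd/2}=(\kappa^4\tau)^{qd/5}.$$
Since $\tau\le\sqrt\gamma$, this is below $1/2$ for small $\gamma$. ■

### 5.3 Proof of the Main Result

**Upper bounds.** We use Maurey's sampling argument (Pisier, 1981). If $\xi$ is a random vector in a Hilbert space, some average of $t$ realizations has squared distance at most $\mathbb E\|\xi\|^2/t$ from $\mathbb E\xi$. In particular, a sum of vectors whose norms add up to $A$ can be approximated, with squared error at most $A^2/t$, by a linear combination of $t$ of them.

Take $J$ as in Lemma 3(a), with $\rho=q$ if the label kernel is unrestricted. Then
$$CJ=\mathbb E[\phi(x)\otimes b(y)],\qquad b(y)=J^*(\psi(y)-\mathbb E\psi)\in\mathbb R^\rho,\qquad\mathbb E\|b(y)\|^2\le1. \tag{5}$$

*First construction.* Sampling $t$ terms of (5) gives $M$ with $\|CJ-M\|^2\le1/t$. If $t\le q$, let $S$ be the span of the $t$ sampled kernel functions. If $t>q$, the coefficient vectors of the columns of $M$ lie in a $q$-dimensional subspace of $\mathbb R^t$. Its reduced echelon basis has at most $q(t-q+1)$ nonzero entries. By Lemma 3(a),
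$$\mathcal E(N,q)\le\frac1N\quad(N\le q),\qquad\mathcal E(N,q)\le\frac1{q-1+\lfloor N/q\rfloor}\quad(N\ge q). \tag{6}$$

*Second construction.* There are at most $q$ unit vectors $g_i\in\mathbb R^\rho$ such that every $b\in\mathbb R^\rho$ has an expansion
$$b=\sum_i\alpha_ig_i,\qquad\Big(\sum_i|\alpha_i|\Big)^2\lesssim(1+w)\|b\|^2 .$$
This is a standard approximation of the ball by a polytope with few vertices (cf. Bárány and Füredi, 1988). If $q<5\rho$, take the coordinate basis. Otherwise put $h=\lfloor\log_5(q/\rho)\rfloor$ and split the coordinates into $\lceil\rho/h\rceil$ blocks of size at most $h$. Take a $1/2$-net of the unit sphere of each block, which gives at most $\rho5^h\le q$ vectors. Successive approximation expands each block of $b$ with absolute coefficient sum at most twice its norm. Hence $(\sum_i|\alpha_i|)^2\le4\lceil\rho/h\rceil\|b\|^2$.

Substituting in (5) writes $CJ$ as a combination of the operators $\phi(x)\otimes g_i$ with absolute coefficient sum $O(\sqrt{1+w})$. Keep $N$ terms by Maurey's argument and group them as $M=\sum_iu_i\otimes g_i$. The span of the $u_i$ has budget $N$ and excess risk $O((1+w)/N)$. Together with (6), this gives the bound $O(1/N+\min\{1/q,w/N\})$, as claimed.

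**Lower bounds.** Let $V\in\mathbb R^{n\times\rho}$ have orthonormal columns and $V^T\mathbf 1=0$. Put $A=\sum_j\|V_j\|\le\sqrt{n\rho}$. Use the kernel $k(x,x')=e^{-(x-x')^2/2}$ and the points $x_j=j\ell$ for $j\le n$, where the spacing $\ell$ is large. Give $x_j$ probability $\|V_j\|/A$ and, when this is positive, the label $V_j/\|V_j\|$. The labels have mean zero, so with the linear label kernel
$$C=\frac1A\sum_j\phi(x_j)\otimes V_j .$$

Let $S$ have budget $N$, with arbitrary real centres. Assign each centre and each data point to a nearest $x_j$. Define
$$h_j(x)=e^{-(x-x_j)^2/2}\prod_z\Big(1-\frac{x-x_j}{z-x_j}\Big),$$
where $z$ runs over the centres and data points not assigned to $x_j$. There are at most $N+n$ factors, and $|z-x_j|\ge\ell/2$ in each. The function $(x-x_j)^ie^{-(x-x_j)^2/2}$ has RKHS norm $\sqrt{i!}$, so
$$\|h_j-\phi(x_j)\|\le\sum_{i\ge1}\big(2(N+n)/\ell\big)^i .$$
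Thus the Gram matrix of the $h_j$ tends to the identity as $\ell\to\infty$, uniformly in the centres. Fix $\ell$, depending only on $N$ and $n$, so that the map $\mathcal Tg=(\langle g,h_j\rangle)_{j\le n}$ has operator norm at most $2$.

We have $\mathcal T\phi(x_j)=e_j$, and $\mathcal T\phi(z)$ has at most one nonzero coordinate for every centre $z$. Hence $\mathcal TC=V/A$, and $\mathcal TS$ is the range of some $B\in\mathbb R^{n\times q}$ with $\mathrm{nnz}(B)\le N$. By Lemma 3(b),
$$R(S,\mathcal D)\ge\frac{\|(I-\Pi_B)V\|^2}{4n\rho}. \tag{7}$$

With $n=\max\{4q+1,\lceil N/(c_1w)\rceil\}$ and $V$ from (3), this gives $R\ge1/(8n)\gtrsim1/(q+N/w)$. For the term $1/N$, take $n=2N$ and let $V$ be a single column with alternating entries $\pm n^{-1/2}$. At least half the rows of $B$ vanish, so (7) gives $R\ge1/(16N)$. Finally, $\rho=q$ gives the lower bound for $\mathcal E(N,q)$. ■

### 5.4 Proof of Theorem 5

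By (6), $q\,\mathcal E(N,q)\le1$, and convergence to $1$ forces $N=o(q^2)$.

Conversely, let $N=o(q^2)$. Fix an integer $a\ge4$ and put
$$n=aq+1,\qquad\rho=\lfloor q/a^2\rfloor,\qquad\beta=(a^{-1/2}+a^{-1})^2<1 .$$
Apply Lemma 10 with $\eta=1/a$. For fixed $a$, the product $nw$ is of order $q^2$. So for large $q$ we obtain $V$ with $\|\Pi_BV\|^2\le\beta\rho$ whenever $\mathrm{nnz}(B)\le N$.

Let $X=I+(a-1)VV^T$ and $A=\sum_j\|Xe_j\|\,\|V_j\|$. Draw $j$ with probability $\|Xe_j\|\|V_j\|/A$ and set
$$(x,y)=\pm\big(Xe_j/\|Xe_j\|,\ V_j/\|V_j\|\big)$$
with a uniformly random common sign. With linear kernels, $C=XV/A$. By the Cauchy-Schwarz inequality,
$$A^2\le\|X\|^2\rho\le(n+a^2\rho)\rho\le((a+1)q+1)\rho .$$

A subspace of budget $N$ is the range of $XB$ with $\mathrm{nnz}(B)\le N$. By Lemma 3(b), its excess risk is $A^{-2}\|X(V-M)\|^2$ for some $M=BG$. Put $t=\langle V,M\rangle/\rho$. Then $\|I-V^TM\|^2\ge\rho(1-t)^2$. Moreover, $|t|\rho=|\langle\Pi_BV,M\rangle|\le\sqrt{\beta\rho}\,\|M\|$, so $\|M\|^2\ge\rho t^2/\beta$. Therefore
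$$\begin{aligned}\|X(V-M)\|^2&=\|V-M\|^2+(a^2-1)\|I-V^TM\|^2\\&\ge\rho\big[a^2(1-t)^2+(1/\beta-1)t^2\big]\ \ge\ \frac{\rho}{a^{-2}+\beta/(1-\beta)} .\end{aligned}$$
It follows that
$$\liminf_{q\to\infty}q\,\mathcal E(N,q)\ge\frac1{(a+1)\big(a^{-2}+\beta/(1-\beta)\big)} .$$
The right side tends to $1$ as $a\to\infty$. ■

### 5.5 Proof of Theorem 6

**Upper bound.** Order the classes by decreasing probability. The classes after the first $q$ have total probability at most $s/q$. Use (5) with $\rho=q$, noting that $\|b(y)\|\le\sqrt2$, and split the expectation into the parts $y\le q$ and $y>q$.

Approximate the first part by $\lceil N/2\rceil$ terms and the second by $\lfloor N/(2q)\rfloor$ terms. If the latter number is zero, omit the second part. In either case the total squared error is $O\big(1/N+(s/q)^2q/N\big)$.

Now replace the vectors $b(y)$ with $y\le q$ by linearly independent vectors, through an arbitrarily small perturbation, and complete them to a basis $g_1,\dots,g_q$ of $\mathbb R^q$. Write the approximation as $\sum_iu_i\otimes g_i$. Each term of the first part contributes one coefficient to the $u_i$, and each term of the second part contributes at most $q$. The budget is therefore $N$, and Lemma 3(a) gives the bound.

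**Lower bound.** First let $x$ be uniform on $\{\pm e_1,\dots,\pm e_{2N}\}$, with its sign as the class. Then $C$ has rank one and has $2N$ rows of squared norm $1/(8N^2)$. A subspace of budget $N$ misses at least $N$ coordinates, so $R\ge1/(8N)$. This suffices if $q<q_0$ or $s\le\sqrt q+1$.

Otherwise apply Lemma 11 with $d=s-1$ and $n=q+s\le r$. Put
$$X=I+VV^T,\qquad T=\lceil240N/(qd)\rceil .$$
Since $N\ge q^2$, we have $q/d\le T\lesssim N/(qd)$. Let $\mathcal D$ be uniform on the $nT$ points
$$x_{yt}=\tfrac13\,(Xe_y\oplus e_{yt})\in\mathbb R^n\oplus\mathbb R^{nT},\qquad y\le n,\ t\le T,$$
where $x_{yt}$ has class $y$. These points lie in the unit ball.

Let $\tilde X$ have columns $Xe_y\oplus T^{-1}\sum_te_{yt}$. Then $C=\tilde XH/(3n)$ and
$$C^TC=\frac{(1+1/T)H+3VV^T}{9n^2}.$$
The top $q$ left singular vectors are the columns of $\tilde XV/\sqrt{4+1/T}$. By Lemma 3(c),
$$R(S,\mathcal D)\ge\frac{\Lambda}{15n^2},\qquad\Lambda=\|(I-P_S)\tilde XV\|^2. \tag{8}$$

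Write the features spanning $S$ as the columns of $\frac3T\sum_{y,t}x_{yt}b_{yt}$. The row vectors $b_{yt}\in\mathbb R^q$ have at most $N$ nonzero entries in total. Let $\bar B$ have rows $T^{-1}\sum_tb_{yt}$, and let $G$ express $P_S\tilde XV$ in these features. Since $X\succeq I$,
$$\Lambda\ge\|\bar BG-V\|^2+\frac1{T^2}\sum_{y,t}\|b_{yt}G-V_y\|^2. \tag{9}$$

Form a random matrix $B\in\mathbb R^{n\times q}$ by choosing its $y$-th row uniformly among $b_{y1},\dots,b_{yT}$, independently over $y$. Then $\mathbb E\,\mathrm{nnz}(B)\le N/T$, and (9) gives $\mathbb E\|BG-V\|^2\le T\Lambda$. Using $W^TV=0$ and the independence of the rows,
$$\mathbb E\|W^TBG\|^2\le\|\bar BG-V\|^2+\sum_y\|W_y\|^2\,\mathbb E\|B_yG-V_y\|^2\le\Lambda+\frac{2d}q\,T\Lambda .$$
Since $q/d\le T$, the left side of (4) has expectation at most $4T\Lambda$.

By Markov's inequality, some realization has $\mathrm{nnz}(B)\le3N/T\le qd/80$ and left side of (4) at most $12T\Lambda$. Hence $\Lambda>\gamma d/(12T)$, and (8) gives
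$$R(S,\mathcal D)\gtrsim\frac d{Tq^2}\gtrsim\frac{s^2}{qN}.\qquad■$$

### 5.6 Proofs of Corollary 7 and Theorem 8

**Proof of Corollary 7** Let $\hat{\mathcal D}$ be the empirical distribution and $\hat C$ its cross-covariance. By (6), some $S$ of budget $m$ has $R(S,\hat{\mathcal D})\lesssim m^{-1/2}$. Since $\|C\|,\|\hat C\|\le1$, we have $|R(S,\mathcal D)-R(S,\hat{\mathcal D})|\le4\|C-\hat C\|$ for all $S$.

With probability $1-\delta$, the mean of $m$ iid vectors in a Hilbert unit ball deviates from its expectation by $O(\sqrt{\log(2/\delta)/m})$ in norm (Pinelis, 1994). Applying this to $\phi\otimes\psi$, $\phi$ and $\psi$ proves (a). Part (b) is the lower bound of Theorem 4 at $q=\lceil\sqrt N\rceil$. ■

**Proof of Theorem 8** Put $n=\lfloor q/(4\epsilon)\rfloor\ge5q$. Take $V$ from (3) with $\rho=q$, and let $X=I+VV^T$. Then $\|X-X^{(q)}\|^2=n-q$. Suppose that $\mathrm{nnz}(B)\le c_1nq$, and let $S$ be the range of $XB$. The inequality of Lemma 3(c) applies to $X$ in place of $C$. Together with $XV=2V$ and $X\succeq I$, it gives
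$$\min_G\|X-XBG\|^2-(n-q)\ge3\|(I-P_S)V\|^2=\frac34\min_G\|X(V-BG)\|^2\ge\frac{3q}8>\epsilon(n-q).$$
So every $(1+\epsilon)$-optimal encoder has more than $c_1nq\gtrsim q^2/\epsilon$ nonzero entries. ■

## 6. Conclusions

We determined the worst-case trade-off between the number of nonzero coefficients and the excess risk for the KSPCA objective with bounded kernels. With scalar labels, $O(\sqrt m)$ coefficients already keep the $m^{-1/2}$ guarantee. Uniformly over label kernels and numbers of features, the same guarantee needs $\Theta(m)$ coefficients. The obstruction is that subspaces with a sparse basis form a small set, even when the basis is arbitrarily ill-conditioned.

Several questions remain. We did not find the leading constant once $N$ is of order $q^2$ or larger. For classification, the range $N<q^2$ with $\sqrt q\ll r-q\ll q$ is not settled. The lower bounds in Theorems 5 and 6 take their centres from the support of the distribution, whereas Theorem 4 allows free centres for the Gaussian kernel. Finally, our bounds concern expansions of the form (1), and it would be interesting to know how much a deeper parameterization can save.
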